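# EXACTNESS OF MERIT FUNCTIONS AND GLOBAL CONVERGENCE OF THE ANNEALED ARROW–HURWICZ METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Arrow–Hurwicz method with a fixed penalty parameter, bounded multipliers and slowly annealed Gaussian noise for nonconvex equality constrained problems on a torus or a box. Its convergence in probability to globally optimal solutions is governed by three different concepts of exactness, depending on the step sizes. Suppose that both steps decay polynomially. If the dual step decays faster, then the method converges for suitable parameters if and only if the augmented Lagrangian has a global saddle point. If the primal step decays faster and the data are analytic, then the criterion is the exactness of the nonsmooth penalty function. Our main result concerns proportional steps, which may be constant. For analytic data, a large penalty parameter and multiplier bound, and small steps with a large dual-to-primal ratio, it suffices that the constraint gradients be linearly independent at the global solutions. No saddle point, global or local, has to exist.

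**Keywords.** Augmented Lagrangian; Global saddle point; Minimax exactness; Simulated annealing; Localization principle.

## 1. INTRODUCTION

Global saddle points of augmented Lagrangians are studied largely because they suggest that a primal-dual method can find a global solution of a nonconvex problem with a finite penalty parameter. Conditions for their existence were obtained in [2, 4, 5] and many other papers. In [1], Dolgopolik included this subject in a theory with three concepts of exactness: *parametric* exactness, typical of nonsmooth penalty functions, *extended* exactness, typical of exact augmented Lagrangians, and *minimax* exactness, which amounts to the existence of a global saddle point. He also showed that the last property is restrictive. All global solutions must share a multiplier, and for exponential Lagrangians they must remain optimal when the inactive constraints are deleted.

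The algorithmic role of global saddle points is understood for methods that minimize the augmented Lagrangian globally at every iteration, such as the one in [6]. For these methods, the existence of an optimal dual solution is necessary for convergence with bounded multipliers and penalty parameters, whatever the update rules [3]. This leaves two questions. Is a global saddle point sufficient for a method that makes only gradient steps? Is it necessary?

We answer both questions for the Arrow–Hurwicz method [7] with annealed noise,

$$
\begin{aligned}
x_{k+1}&=x_k-\eta_k\nabla_xF(x_k,\lambda_k)+\sqrt{2\eta_kT_k}\,\xi_k,\\
\lambda_{k+1}&=\Pi_\Lambda\big(\lambda_k+\alpha_k\nabla_\lambda F(x_k,\lambda_k)\big).
\end{aligned}\tag{1.1}
$$

Here $F$ is a merit function with a fixed penalty parameter, $\Pi_\Lambda$ is the projection onto a compact convex set of multipliers, the $\xi_k$ are independent standard Gaussian vectors, and

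$$
\eta_k=\frac{\eta}{(k+1)^a},\qquad \alpha_k=\frac{\alpha}{(k+1)^b},\qquad T_k=\frac{\kappa}{\ln(k+2)}
$$

with $\eta,\alpha,\kappa>0$ and $a,b\in[0,1)$. Let $F$ be the Hestenes–Powell augmented Lagrangian of a problem on a torus (a box reduces to this case), let $\Lambda$ be a ball, and let $\kappa$ be large. We prove the following about convergence in probability to global solutions.

1. *Slow multipliers, $0<a<b$.* For $C^2$ data, the method converges for a large ball and a large penalty parameter if and only if the augmented Lagrangian is minimax exact. Otherwise the iterates stay away from the feasible set (Corollary 3.1).
2. *Fast multipliers, $0<b<a$.* For analytic data, the method converges for a large ball if and only if the nonsmooth penalty function is parametrically exact (Corollary 4.1).
3. *Proportional steps, $a=b\ge0$.* For analytic data, the method converges whenever the constraint gradients are linearly independent at the global solutions, provided that the ball, the penalty parameter and $\alpha/\eta$ are large and $\alpha$ is small (Theorem 5.1). An extendedly exact augmented Lagrangian, used near the solutions, serves as a Lyapunov function.

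Thus a single-loop method with constant steps and a fixed penalty parameter finds global solutions and their multipliers even if the augmented dual problem has no solution. On the same problem, slowing down the multipliers destroys convergence.

Annealing of gradient methods is classical [8, 9] and rests on the explicit form of the Gibbs measure. No such form is available for (1.1). For non-gradient diffusions the limit is described by quasipotentials [10, 11], which need not be related to the objective function. Among constrained methods, [12] treats discrete state spaces and nonsmooth penalty terms, while [13] builds multiplier estimates into a diffusion in the primal variable. At a fixed temperature, an iteration of the form (1.1) was proposed for sampling in [14]. Annealed mean-field descent-ascent finds mixed equilibria [15], and descent-ascent with two time scales finds stationary points of nonconvex-concave problems [16]. To our knowledge, none of the statements 1–3 follows from this work.

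The main tool is Theorem 4.1, an annealing theorem for nonsmooth potentials which tolerates history-dependent errors that do not vanish with the temperature. Its proof uses the Freidlin–Wentzell chain [10], a balance of flows across cuts in the spirit of Connors and Kumar [19], and the Moreau envelope technique of [20].

Section 2 fixes the setting. Sections 3, 4 and 5 treat the three regimes, the first two for general merit functions that are concave in the multipliers. Section 6 contains applications, including minimax and semidefinite problems.

## 2. PRELIMINARIES

Let $\mathbb T=\mathbb R^n/2\pi\mathbb Z^n$. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. Consider the problem

$$
\min f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\mathbb T, \tag{$\mathcal P$}
$$

where $f:\mathbb T\to\mathbb R$ and $h:\mathbb T\to\mathbb R^m$ are of class $C^2$. We assume that it is feasible, and denote its optimal value by $f_*$ and its solution set by $\Omega_*$. A problem on $[-1,1]^n$ takes this form after the substitution $x^{(i)}=\sin y^{(i)}$, which preserves analyticity, optimal values and global saddle points.

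The Hestenes–Powell augmented Lagrangian is

$$
\mathcal L(x,\lambda,c)=f(x)+\langle\lambda,h(x)\rangle+\frac c2|h(x)|^2 .
$$

A pair $(x_*,\lambda_*)$ is its *global saddle point* if for all large $c$

$$
\sup_{\lambda\in\mathbb R^m}\mathcal L(x_*,\lambda,c)\le\mathcal L(x_*,\lambda_*,c)\le\min_{x}\mathcal L(x,\lambda_*,c).
$$

These inequalities hold if and only if $x_*\in\Omega_*$ and $\min_x\mathcal L(x,\lambda_*,c)=f_*$. The infimum of such $c$ is denoted by $c^*(\lambda_*)$. The existence of a global saddle point is equivalent to the global minimax exactness of $\mathcal L$ [1, Theorem 3.1]. The penalty function $f+R|h|$ is *parametrically exact* if its set of global minimizers is $\Omega_*$ for all large $R$.

Throughout, $\Lambda$ is a nonempty compact convex subset of a Euclidean space. The merit function $F$ is of class $C^2$ near $\mathbb T\times\Lambda$ and concave in $\lambda\in\Lambda$. We fix $L>0$ such that $\nabla F$ is bounded by $L$ and $L$-Lipschitz on $\mathbb R^n\times\Lambda$. Put

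$$
\Theta(\lambda)=\min_xF(x,\lambda),\quad \Theta_*=\max_\Lambda\Theta,\quad \Phi(x)=\max_{\lambda\in\Lambda}F(x,\lambda),\quad D=\max\Phi-\min\Phi .
$$

By the *standard case* we mean $F=\mathcal L(\cdot,\cdot,c)$ and $\Lambda=\{|\lambda|\le R\}$. Then $\Phi=f+R|h|+\frac c2|h|^2$. The starting point $(x_0,\lambda_0)\in\mathbb T\times\Lambda$ is always arbitrary.

Since projections are nonexpansive, for every $z\in\Lambda$ one has

$$
2\alpha_j\langle\nabla_\lambda F(x_j,\lambda_j),z-\lambda_j\rangle\le|\lambda_j-z|^2-|\lambda_{j+1}-z|^2+L^2\alpha_j^2. \tag{2.1}
$$

We also need a continuous interpolation of the first $k$ iterates. Fix $k$, put $T=T_k$, and define $t_0=0$ and $t_{j+1}=t_j+\eta_jT_j/T$. We may assume that $\sqrt{\eta_jT_j/T}\,\xi_j=W_{t_{j+1}}-W_{t_j}$ for a Brownian motion $W$ with filtration $(\mathcal F_t)$. Then $x_j=X_{t_j}$ for $j\le k$, where

$$
dX_t=-v_t\,dt+\sqrt{2T}\,dW_t,\qquad v_t=\frac{T}{T_j}\nabla_xF(x_j,\lambda_j)\quad\text{for } t\in[t_j,t_{j+1}). \tag{2.2}
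$$

Note that $|v_t|\le L$, and that $T/T_j\to1$ as $k\to\infty$ uniformly in $j\in[k/2,k]$.

## 3. SLOW MULTIPLIERS AND MINIMAX EXACTNESS

If the multipliers move slowly, the method solves the augmented dual problem. The proof combines the separation of time scales (cf. [17]) with the last-iterate argument of Shamir and Zhang [18].

**Theorem 3.1.** *Let $0<a<b<1$. There is $\kappa_0$ such that for every $\kappa\ge\kappa_0$ and every maximizer $\lambda_*$ of $\Theta$ on $\Lambda$, the sequences $\Theta(\lambda_k)$, $F(x_k,\lambda_k)$ and $F(x_k,\lambda_*)$ converge to $\Theta_*$ in probability.*

*Proof.* Put $\varepsilon=\frac14\min\{a,b-a,1-b\}$. Fix a large $k$ and use (2.2). All constants in $O(\cdot)$ are deterministic and independent of the indices. Let $\pi_\lambda$ be the probability measure on $\mathbb T$ proportional to $e^{-F(x,\lambda)/T}dx$, and let

$$
\Theta_T(\lambda)=-T\ln\int_{\mathbb T}e^{-F(x,\lambda)/T}dx .
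$$

This function is concave by Hölder's inequality. Its gradient equals $\int\nabla_\lambda F\,d\pi_\lambda$ and has Lipschitz constant $O(1/T)$.

*Step 1: mixing.* The diffusion $dY=-\nabla_xF(Y,\lambda)dt+\sqrt{2T}dW$ has the invariant measure $\pi_\lambda$. By Girsanov's theorem and Itô's formula, its law on $[0,1]$ has the density

$$
\exp\Big(\frac{F(Y_0,\lambda)-F(Y_1,\lambda)}{2T}+\int_0^1\Big(\frac{\Delta_xF}{2}-\frac{|\nabla_xF|^2}{4T}\Big)dt\Big)
$$

with respect to the driftless process. Hence for $T\le1$ its transition probability at time $1$ is at least $e^{-C_0/T}$ times the uniform distribution, with $C_0$ independent of $\lambda$ and $T$. Put $\kappa_0=2C_0/\varepsilon$. Then $e^{-C_0/T}\ge(k+2)^{-\varepsilon/2}$. By Doeblin's argument, at all times $t\ge k^\varepsilon$ the law of $Y_t$ is within $O(k^{-\varepsilon})$ of $\pi_\lambda$ in total variation.

Let $I=\{j: k-k^{1-2\varepsilon}\le j\le k\}$. For $j\in I$, let $j'$ be the largest index with $t_j-t_{j'}\ge k^\varepsilon$. Then $j-j'=O(k^{a+\varepsilon})$, and for $j'\le i\le j$

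$$
|\lambda_i-\lambda_{j'}|=O(k^{-3\varepsilon}),\qquad 1-T/T_i=O(k^{-2\varepsilon}),\qquad \eta_i=O(k^{-4\varepsilon}). \tag{3.1}
$$

Given $\mathcal F_{t_{j'}}$, the mean square of $v_t-\nabla_xF(X_t,\lambda_{j'})$ is therefore $O(k^{-4\varepsilon})$ on $[t_{j'},t_j)$. By Girsanov's theorem, the relative entropy of the conditional law of $X$ on this interval, with respect to the above diffusion with $\lambda=\lambda_{j'}$, is $O(k^{-3\varepsilon}/T)$. Pinsker's inequality gives

$$
\big\|\operatorname{Law}(x_j\mid\mathcal F_{t_{j'}})-\pi_{\lambda_{j'}}\big\|_{TV}=O(k^{-\varepsilon}),\qquad j\in I. \tag{3.2}
$$

*Step 2: dual ascent.* Let $j\in I$, and let $z\in\Lambda$ be either deterministic or equal to $\lambda_l$ with $l\le j$. Then

$$
\mathbb E\langle\nabla_\lambda F(x_j,\lambda_j)-\nabla\Theta_T(\lambda_j),z-\lambda_j\rangle=O(k^{-\varepsilon}). \tag{3.3}
$$

Indeed, if $z=\lambda_l$ with $l>j'$, then $z-\lambda_j=O(k^{-3\varepsilon})$. Otherwise $z$ is $\mathcal F_{t_{j'}}$-measurable, and we replace $\lambda_j$ by $\lambda_{j'}$ using (3.1) and apply (3.2).

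For $l\in I$ put $g_l=\mathbb E\Theta_T(\lambda_l)$, $A_l=\sum_{j=l}^k\alpha_j$ and $\bar g_l=A_l^{-1}\sum_{j=l}^k\alpha_jg_j$. Sum (2.1) over $l\le j\le k$, and use (3.3) and the concavity of $\Theta_T$. For deterministic $z$ and for $z=\lambda_l$ this gives

$$
\mathbb E\Theta_T(z)-\bar g_l\le\frac{\mathbb E|\lambda_l-z|^2}{2A_l}+Ck^{-\varepsilon}.
$$

For $l=\min I$ one has $1/A_l=O(k^{-2\varepsilon})$, so $\bar g_l\ge\max_\Lambda\Theta_T-O(k^{-\varepsilon})$. For any $l\in I$ with $l<k$, the choice $z=\lambda_l$ gives $g_l\le\bar g_l+Ck^{-\varepsilon}$, whence

$$
\bar g_{l+1}-\bar g_l=\frac{\alpha_l(\bar g_l-g_l)}{A_{l+1}}\ge-\frac{2Ck^{-\varepsilon}}{k-l}.
$$

Summing over $l$, we obtain $g_k=\bar g_k\ge\max_\Lambda\Theta_T-O(k^{-\varepsilon}\ln k)$.

*Step 3: conclusion.* Evaluating $\Theta_T$ at $\lambda_k+T^2(\lambda_*-\lambda_k)$ yields

$$
\max_\Lambda\Theta_T\ge\Theta_T(\lambda_k)+T^2\langle\nabla\Theta_T(\lambda_k),\lambda_*-\lambda_k\rangle-O(T^3).
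$$

Thus $\mathbb E\langle\nabla\Theta_T(\lambda_k),\lambda_*-\lambda_k\rangle\le o(1)$. By (3.3) and the concavity of $F$ in $\lambda$, it follows that $\mathbb EF(x_k,\lambda_*)\le\mathbb EF(x_k,\lambda_k)+o(1)$.

Since $F$ is Lipschitz, $\int F(\cdot,\lambda)\,d\pi_\lambda\to\Theta(\lambda)$ uniformly in $\lambda$ as $T\to0$. Using (3.1) and (3.2) once more, we get

$$
\Theta_*\le\mathbb EF(x_k,\lambda_*)\le\mathbb EF(x_k,\lambda_k)+o(1)\le\mathbb E\Theta(\lambda_k)+o(1)\le\Theta_*+o(1).
$$

Hence the nonnegative variables $F(x_k,\lambda_*)-\Theta_*$, $F(x_k,\lambda_k)-\Theta(\lambda_k)$ and $\Theta_*-\Theta(\lambda_k)$ tend to zero in mean. $\square$

**Corollary 3.1.** *Consider the standard case with $0<a<b<1$ and $\kappa\ge\kappa_0$.*

1. *If $\mathcal L$ has a global saddle point with $|\lambda_*|\le R$ and $c^*(\lambda_*)<c$, then $\operatorname{dist}(x_k,\Omega_*)\to0$ in probability.*
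2. *If $\mathcal L$ has no global saddle point with $|\lambda_*|\le R$ and $c^*(\lambda_*)\le c$, then $\mathbb P(|h(x_k)|\le r)\to0$ for some $r>0$.*

*Proof.* One always has $\Theta_*\le f_*$. In the first case $\Theta(\lambda_*)=f_*$, and for $c^*(\lambda_*)<c'<c$

$$
\mathcal L(x,\lambda_*,c)\ge f_*+\frac{c-c'}2|h(x)|^2 .
$$

So the minimizers of $F(\cdot,\lambda_*)$ are exactly the points of $\Omega_*$, and Theorem 3.1 applies.

In the second case $\Theta_*<f_*$. By compactness there is $r>0$ such that $F(x,\lambda)\ge(\Theta_*+f_*)/2$ whenever $|h(x)|\le r$ and $\lambda\in\Lambda$. The claim follows, since $F(x_k,\lambda_k)\to\Theta_*$ in probability. $\square$

## 4. FAST MULTIPLIERS AND PARAMETRIC EXACTNESS

In this section we assume that **$\Lambda$ is semialgebraic and $F$ is real analytic near $\mathbb T\times\Lambda$.**

The function $\Phi$ is $L$-Lipschitz, and $\Phi+\frac L2|\cdot|^2$ is convex. We write $g\in\partial\Phi(x)$ if

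$$
\Phi(y)\ge\Phi(x)+\langle g,y-x\rangle-\frac L2|y-x|^2\qquad\forall y\in\mathbb R^n, \tag{4.1}
$$

and call $x$ *critical* if $0\in\partial\Phi(x)$. We use two known facts.

First, a compact subanalytic set has finitely many connected components, and any two points of a component are joined within it by an arc of uniformly bounded length [21, §3 and Theorem 6.10]. This applies to the critical set, whose components we denote by $K_1,\dots,K_p$. By (4.1), $|\Phi(x)-\Phi(y)|\le\frac L2|x-y|^2$ for critical $x$ and $y$. Hence $\Phi$ is constant along such arcs and takes a single value $\Phi_i$ on $K_i$.

Second, the inclusion $\dot y\in-\partial\Phi(y)$ has a unique solution on $[0,\infty)$ for every initial point. The solution depends continuously on that point and satisfies $\frac d{dt}\Phi(y)=-|\dot y|^2$ almost everywhere [22, Chapter III]. We call these solutions *trajectories*. By LaSalle's principle, every trajectory approaches one of the sets $K_i$.

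**Definition 4.1.** Let $dX_t=-v_tdt+\sqrt{2T}dW_t$, where $v$ is progressively measurable and $|v_t|\le L$. We call $X$ a *$\delta$-descent process at temperature $T$* if there is a progressively measurable $e_t\ge0$ such that, almost surely, for all $t\ge0$ one has $\int_t^{t+1}e_s\,ds\le\delta$ and

$$
\Phi(y)\ge\Phi(X_t)+\langle v_t,y-X_t\rangle-L|y-X_t|^2-e_t\qquad\forall y\in\mathbb R^n. \tag{4.2}
$$

Such a process need not be Markov, and its initial point may be random. The essential feature of the next theorem is that $\delta$ does not depend on $T$.

**Theorem 4.1.** *Let $\rho>0$ be such that $\Phi$ has no critical values in $(\min\Phi,\min\Phi+\rho)$. There are $\delta,\bar T>0$ such that every $\delta$-descent process at a temperature $T\le\bar T$ satisfies*

$$
\mathbb P\big(\Phi(X_t)\ge\min\Phi+\rho\big)\le e^{-\rho/(3T)}\qquad\forall t\ge e^{D/T}.
$$

We need two lemmas. Let $H_{ij}$ be the least $H$ for which $K_i$ and $K_j$ lie in one connected component of $\{\Phi\le H\}$. The least value exists, because a nested intersection of compact connected sets is connected. For a nonempty proper subset $S$ of $\{1,\dots,p\}$ put

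$$
H_S=\min\{H_{ij}: i\in S,\ j\notin S\}.
$$

Write $i\to j$ if for every $r>0$ some trajectory leads from the $r$-neighbourhood of $K_i$ to that of $K_j$. Write $i\sim j$ if $i\to j$ or $j\to i$.

**Lemma 4.1.** *For every such $S$ there are $i\in S$ and $j\notin S$ with $i\sim j$ and $\max\{\Phi_i,\Phi_j\}\le H_S$.*

*Proof.* Some component $Z$ of $\{\Phi\le H_S\}$ contains critical components with indices both in $S$ and outside $S$. The trajectory starting at $y\in Z$ stays in $Z$ and approaches some $K_{\iota(y)}\subset Z$. The sets $\{\iota\in S\}$ and $\{\iota\notin S\}$ are nonempty and partition $Z$. As $Z$ is connected, one of them contains a point $y$ that is a limit of points $y_l$ of the other. We may assume that $\iota(y_l)$ does not depend on $l$. Continuous dependence on the initial point then gives $\iota(y)\sim\iota(y_l)$. $\square$

Given disjoint closed neighbourhoods $B_i$ of the sets $K_i$, with union $B$, define

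$$
\tau_0=\inf\{t\ge0:X_t\in B\},\qquad\tau_{k+1}=\inf\{t\ge\tau_k+1:X_t\in B\}.
$$

The *label* $\ell_k$ is the index for which $X_{\tau_k}\in B_{\ell_k}$.

**Lemma 4.2.** *For every $\varepsilon>0$ one can choose the sets $B_i$, an integer $q$ and $\delta>0$ so that the following holds for all $\delta$-descent processes at all sufficiently small temperatures.*

1. *On every continuous path from $B_i$ to $B_j$, the maximum of $\Phi$ is at least $H_{ij}-\varepsilon$.*
2. *For every finite stopping time $\sigma$, the expected time from $\sigma$ to the first $\tau_k>\sigma$, given $\mathcal F_\sigma$, is at most $q$.*
3. *On $\{\ell_k=i\}$, for every $H$,*
$$
\mathbb P\Big(\max_{\tau_k\le t\le\tau_{k+1}}\Phi(X_t)\ge H\ \Big|\ \mathcal F_{\tau_k}\Big)\le e^{-(H-\Phi_i-\varepsilon)/T}.
$$
4. *If $i\sim j$, then on $\{\ell_k=i\}$*
$$
\mathbb P\big(j\in\{\ell_{k+1},\dots,\ell_{k+q}\}\mid\mathcal F_{\tau_k}\big)\ge e^{-(\max\{\Phi_i,\Phi_j\}-\Phi_i+\varepsilon)/T}.
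$$

*Proof.* Let $B_i$ be the closed $r$-neighbourhood of $K_i$. We take $r$ so small that these sets are disjoint, $\Phi$ oscillates by at most $\varepsilon/5$ on each of them, and (4.4) below holds. Extending a path by segments to $K_i$ and $K_j$ proves statement 1.

*Statements 2 and 3.* For $0<s<1/(2L)$, consider the Moreau envelope

$$
\widetilde\Phi(x)=\min_y\Big\{\Phi(y)+\frac{|y-x|^2}{2s}\Big\}.
$$

It is continuously differentiable, and $G=\nabla\widetilde\Phi(x)$ satisfies $G\in\partial\Phi(x-sG)$ (see [20]). In particular, $G$ vanishes only at critical points. Take $x=X_t$. Adding (4.2) with $y=x-sG$ to the inequality (4.1) for $G\in\partial\Phi(x-sG)$, evaluated at $x$, gives

$$
\langle v_t,G\rangle\ge\Big(1-\frac32Ls\Big)|G|^2-\frac{e_t}s .
$$

Hence $\psi_0=(1-2Ls)\widetilde\Phi$ satisfies, at $X_t$,

$$
|\nabla\psi_0|^2-\langle\nabla\psi_0,v_t\rangle\le\frac{e_t}s-\frac12(1-2Ls)Ls|G|^2 .
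$$

Fix $s$ so small that $|\psi_0-\Phi|\le\varepsilon/10$. Choose $\beta\in(0,\varepsilon/5]$ such that $\frac12(1-2Ls)Ls|G|^2\ge2\beta$ outside $B$. Let $\psi$ be a smooth periodic function sufficiently close to $\psi_0$ in the $C^1$ norm. Then $|\psi-\Phi|\le\varepsilon/5$, and for small $T$ the process

$$
A_t=|\nabla\psi(X_t)|^2-\langle\nabla\psi(X_t),v_t\rangle+T\Delta\psi(X_t)
$$

satisfies

$$
A_t\le e_t/s+\beta\ \text{ always},\qquad A_t\le e_t/s-\beta\ \text{ if }X_t\notin B. \tag{4.3}
$$

Require $\delta\le s\beta/2$. Over a time interval of length $l$ spent outside $B$, the integral of $A$ is then at most $\beta(1-l)/2$. The drift of $\psi(X_t)$ is at most $A_t$. By optional stopping, the conditional expected time to hit $B$ after any finite stopping time is at most $1+2(\max\psi-\min\psi)/\beta$. Applying this at time $\sigma+1$ proves statement 2 for large $q$.

By (4.3), $\int_{\tau_k}^tA\le2\beta$ for $t\in[\tau_k,\tau_{k+1}]$. By Itô's formula, $\exp\big((\psi(X_t)-\int_{\tau_k}^tA)/T\big)$ is a positive local martingale. It starts at a value at most $e^{(\Phi_i+2\varepsilon/5)/T}$, and on this interval it is at least $e^{(H-3\varepsilon/5)/T}$ whenever $\Phi(X_t)\ge H$. The maximal inequality proves statement 3.

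*Statement 4.* To a Lipschitz path $y$ with a measurable selection $g(t)\in\partial\Phi(y(t))$, assign the control $u=\dot y+g$ and the cost $\mathcal I=\frac14\int|u|^2dt$. We use the following pieces.

- A trajectory, with $g=-\dot y$, has cost zero.
- A trajectory run backwards, with $g=\dot y$, has cost equal to the increase of $\Phi$ along it.
- A segment of length at most $r$, run at unit speed, has cost at most $(1+L)^2r/4$.
- An arc of bounded length in $K_i$, run at speed $r$ with $g=0$, has cost $O(r)$.

For each pair $i\sim j$, fix a trajectory connecting $B_i$ and $B_j$ in one of the two directions. From any point of $B_i$, go by a segment to $K_i$, then along $K_i$, and then by a segment to the end of this trajectory lying in $B_i$. Follow the trajectory to $B_j$, go by a segment to $K_j$, and rest there for at least one unit of time. If $r$ is small, the total cost satisfies

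$$
\mathcal I\le\max\{\Phi_i,\Phi_j\}-\Phi_i+\varepsilon/2. \tag{4.4}
$$

Enlarging $q$ and prolonging the rest, we may assume that all these paths have duration $q\ge2$. The number $q$ does not depend on $\delta$.

Partition $B_i$ into finitely many Borel sets of diameter at most $\delta$, and select one path starting in each. Condition on $\mathcal F_{\tau_k}$, measure time from $\tau_k$, and let $y$ be the path selected for $X_{\tau_k}$. By Girsanov's theorem, $\widetilde W_t=W_t-(2T)^{-1/2}\int_0^tu$ is a Brownian motion on $[0,q]$ under an equivalent measure $\mathbb Q$, where

$$
\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\frac1{\sqrt{2T}}\int_0^q\langle u,d\widetilde W\rangle-\frac{\mathcal I}T\Big).
$$

The difference $Z=X-y$ satisfies $dZ=(g-v)dt+\sqrt{2T}d\widetilde W$ and $|Z_0|\le\delta$. By (4.1) and (4.2),

$$
\langle Z,g-v\rangle\le\frac32L|Z|^2+e_t .
$$

Stop $Z$ when $|Z|$ reaches $r$. Itô's formula and Gronwall's inequality give

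$$
r^2\,\mathbb Q\Big(\max_{[0,q]}|Z|\ge r\Big)\le(\delta^2+2q\delta+2nqT)e^{3Lq}.
$$

For small $\delta$ and $T$ this probability is at most $1/4$. Also, $\int_0^q\langle u,d\widetilde W\rangle\le0$ with $\mathbb Q$-probability at least $1/2$. Consequently,

$$
\mathbb P\Big(\max_{[0,q]}|Z|<r\Big)\ge\frac14e^{-\mathcal I/T}.
$$

On this event $X$ stays in $B_j$ during $[\tau_k+q-1,\tau_k+q]$, so this interval contains one of $\tau_{k+1},\dots,\tau_{k+q}$. Together with (4.4), this proves statement 4. $\square$

*Proof of Theorem 4.1.* Assume that $\min\Phi=0$. We may suppose that $\rho\le D$, since otherwise there is nothing to prove. Call $i$ *optimal* if $\Phi_i=0$. For all other indices $\Phi_i\ge\rho$. Apply Lemma 4.2 with $\varepsilon=\rho/(16p+10)$. For $H\ge\rho$, let $\mathcal C_H$ be the set of nonoptimal $i$ such that $H_{ij}\le H$ for some optimal $j$. Thus $\mathcal C_D$ consists of all nonoptimal indices.

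*Step 1: balance across a cut.* Fix $H$ and $k_0$, and condition on $\mathcal F_{\tau_{k_0}}$. Let $\nu$ be the first $k>k_0$ with $\ell_k\notin\mathcal C_H$. Let $N_i$ be the conditional expected number of $k\in[k_0,\nu)$ with $\ell_k=i$, and put $w_i=N_ie^{\Phi_i/T}$. These numbers are finite. Indeed, the graph defined by $\sim$ is connected by Lemma 4.1, so an optimal label occurs within any $pq$ steps with conditional probability bounded away from zero.

Let $\emptyset\ne S\subset\mathcal C_H$, and let $\chi$ be the indicator of $\ell_{k_0}\in S$. In the sequence $\ell_{k_0},\dots,\ell_\nu$, the number of exits from $S$ equals the number of entries into $S$ plus $\chi$. By statements 1 and 3 of Lemma 4.2, the expected number of entries is at most

$$
p^2e^{-(H_S-2\varepsilon)/T}\max_{j\notin S}w_j .
$$

Take $i\in S$ and $j\notin S$ from Lemma 4.1. Every visit to $i$ before $\nu$ that is followed by $j$ within $q$ steps is followed within $q$ steps by an exit from $S$, completed no later than $\nu$. Each exit serves at most $q$ such visits. By statement 4, the expected number of exits is at least $q^{-1}w_ie^{-(H_S+\varepsilon)/T}$. Since $H_S\le H$, for small $T$ we obtain

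$$
\min_{i\in S}w_i\le e^{4\varepsilon/T}\max\Big\{\max_{j\notin S}w_j,\ \chi e^{H/T}\Big\}.
$$

Start with $S=\mathcal C_H$ and repeatedly remove from $S$ an index with the smallest $w_i$. Outside $\mathcal C_H$ one has $w_j\le1$ if $\ell_{k_0}$ is optimal, and $w_j=0$ if $\ell_{k_0}\in\mathcal C_H$. After at most $p$ removals we get

$$
\max_iw_i\le
\begin{cases}
e^{4p\varepsilon/T}&\text{if $\ell_{k_0}$ is optimal},\\
e^{(H+4p\varepsilon)/T}&\text{if }\ell_{k_0}\in\mathcal C_H.
\end{cases}\tag{4.5}
$$

*Step 2: height and duration of excursions.* Suppose that $\ell_{k_0}$ is optimal. Use the first case of (4.5) for the set $\mathcal C_D$, together with statement 3. For small $T$, the conditional probability that $\Phi(X)$ reaches the level $H$ before the next optimal label is at most

$$
\sum_iw_ie^{-(H-\varepsilon)/T}\le P_H:=e^{-(H-(4p+2)\varepsilon)/T}. \tag{4.6}
$$

Next, put $E_H=e^{(H-\rho+(4p+1)\varepsilon)/T}$. By statement 2 and the second case of (4.5), the conditional expected time from any finite stopping time $\sigma$ to the next label outside $\mathcal C_H$ is at most

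$$
q\big(1+pe^{(H-\rho+4p\varepsilon)/T}\big)\le E_H/3 .
$$

Applying Markov's inequality on successive intervals of length $E_H$, we obtain

$$
\mathbb P\big(\text{all labels in }(\sigma,\sigma+s]\text{ lie in }\mathcal C_H\mid\mathcal F_\sigma\big)\le e^{1-s/E_H}. \tag{4.7}
$$

*Step 3: the last excursion.* Let $t\ge e^{D/T}$. By (4.7), the probability that no optimal label occurs in $(0,t]$ is at most $\exp(1-e^{\rho/(2T)})$.

Otherwise, let $\tau_k\le t$ be the last time with an optimal label, and put $s=\lfloor t-\tau_k\rfloor$. If $\Phi(X_t)\ge\rho$, then the maximum of $\Phi(X)$ on $[\tau_k,t]$ belongs to $[H,H+\varepsilon)$ for some $H\in\{\rho,\rho+\varepsilon,\dots\}$ with $H\le D$. By statement 1, all labels in $(\tau_k,t]$ lie in $\mathcal C_{H+2\varepsilon}$.

For given $s$, at most one $\tau_k$ belongs to $(t-s-1,t-s]$. Hence, by (4.6) and (4.7), the event corresponding to given $s$ and $H$ has probability at most

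$$
\min\{P_H,\ e^{1-s/E_{H+2\varepsilon}}\}.
$$

Sum over $s\ge0$, splitting the sum at $s=(1+D/T)E_{H+2\varepsilon}$ and using $P_H\ge e^{-D/T}$. The result is at most

$$
(4+D/T)P_HE_{H+2\varepsilon}=(4+D/T)e^{-\rho/(2T)}.
$$

There are at most $1+D/\varepsilon$ values of $H$, so the theorem follows for small $T$. $\square$

We return to the method (1.1). Fast multipliers nearly maximize $F(x_k,\cdot)$ on average over short blocks of iterations, as in [16]. This turns the interpolation (2.2) into a descent process.

**Theorem 4.2.** *For every neighbourhood $U$ of $\arg\min\Phi$ there are $\bar\alpha,\bar\gamma>0$ with the following property. If $b\le a$, $\kappa>D/(1-a)$, and*

$$
\alpha_k\le\bar\alpha,\qquad\alpha_k/\eta_k\ge\bar\gamma\qquad\text{for all large }k,
$$

*then $\mathbb P(x_k\in U)\to1$. In particular, if $0<b<a<1$ and $\kappa>D/(1-a)$, then $\operatorname{dist}(x_k,\arg\min\Phi)\to0$ in probability.*

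*Proof.* Take $\rho$ as in Theorem 4.1, so small that $\{\Phi<\min\Phi+\rho\}\subset U$, and take the corresponding $\delta$. Choose $\omega\in(0,1]$ with $16L\omega\le\delta/4$. Next choose $\sigma$, the reciprocal of a positive integer, such that

$$
4L\sigma\le\omega,\qquad\frac{\omega^2}{192n\sigma}>D .
$$

Finally, choose $\bar\alpha$ and $\bar\gamma$ such that

$$
\frac{2\bar\alpha}{\bar\gamma}\le\sigma,\qquad\frac{(\operatorname{diam}\Lambda)^2}{\bar\gamma\sigma}+3L^2\bar\alpha\le\frac\delta4 .
$$

Fix a large $k$ and use (2.2). Let $k'$ be the largest index with $t_k-t_{k'}\ge e^{D/T}=(k+2)^{D/\kappa}$. Since $D/\kappa<1-a$, one has $k'\ge k/2$. Thus $\eta_j\le t_{j+1}-t_j\le2\eta_j\le\sigma$ for $k'\le j\le k$.

Let $\zeta$ be the smaller of $t_k$ and the first time $t\ge t_{k'}$ at which $|X_t-X_s|\ge\omega$ for some $s\ge t_{k'}$ with $0\le t-s\le2\sigma$. Suppose that $\zeta<t_k$. Then on one of the intervals $[t_{k'}+i\sigma,t_{k'}+(i+3)\sigma]$, the process $\sqrt{2T}W$ moves at least $\omega/4$ away from its value at the left endpoint. The Gaussian maximal inequality gives

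$$
\mathbb P(\zeta<t_k)\le2n\Big(\frac{e^{D/T}}\sigma+2\Big)\exp\Big(-\frac{\omega^2}{192n\sigma T}\Big)\longrightarrow0. \tag{4.8}
$$

Let $t\in[t_j,t_{j+1})$ and $t_{k'}\le t<\zeta$. Then $|X_t-x_j|\le\omega$, and $|v_t-\nabla_xF(X_t,\lambda_j)|\le2L\omega$ for large $k$. Moreover,

$$
\Phi(y)\ge F(y,\lambda_j)\ge F(X_t,\lambda_j)+\langle\nabla_xF(X_t,\lambda_j),y-X_t\rangle-\frac L2|y-X_t|^2 .
$$

By Young's inequality, (4.2) holds with $e_t=\Phi(x_j)-F(x_j,\lambda_j)+4L\omega$.

Consider an interval $I\subset[t_{k'},\zeta)$ of length at most $\sigma$. Let $j=l,\dots,l'$ be the steps that meet it. Their total duration is at most $3\sigma$, and $|x_j-x_l|\le\omega$ for each of them. If $z$ maximizes $F(x_l,\cdot)$ on $\Lambda$, then $\Phi(x_j)\le F(x_j,z)+2L\omega$. Multiply (2.1) by $\eta_j/(2\alpha_j)$, which is nonincreasing in $j$, and sum. By concavity,

$$
\sum_{j=l}^{l'}\eta_j\big(\Phi(x_j)-F(x_j,\lambda_j)\big)\le\frac{(\operatorname{diam}\Lambda)^2}{2\bar\gamma}+3\sigma\Big(2L\omega+\frac{L^2\bar\alpha}2\Big).
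$$

Therefore

$$
\int_Ie_t\,dt\le\frac{(\operatorname{diam}\Lambda)^2}{\bar\gamma}+\sigma(16L\omega+3L^2\bar\alpha)\le\frac{\sigma\delta}2 .
$$

After time $\zeta$, redefine $X$ by taking $v_t=\nabla\Phi^\sharp(X_t)$, where $\Phi^\sharp$ is a mollification of $\Phi$ with $|\Phi^\sharp-\Phi|\le\delta/4$. Since $\Phi^\sharp+\frac L2|\cdot|^2$ is convex, (4.2) then holds with $e_t=\delta/2$. The modified process, started at $t_{k'}$, is a $\delta$-descent process. On $\{\zeta=t_k\}$ its value at $t_k$ is $x_k$. Theorem 4.1 and (4.8) complete the proof. $\square$

**Corollary 4.1.** *Consider the standard case with real analytic $f$ and $h$, any $c>0$, $0<b<a<1$ and $\kappa>D/(1-a)$.*

1. *If the penalty function $f+R|h|$ is parametrically exact, then $\operatorname{dist}(x_k,\Omega_*)\to0$ in probability for every sufficiently large $R$.*
2. *Otherwise, for every $R$ there is $r>0$ such that $\mathbb P(|h(x_k)|\le r)\to0$.*

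*Proof.* In the first case $\arg\min\Phi=\Omega_*$ for large $R$. In the second case $\min(f+R'|h|)<f_*$ for every $R'$. Since $h$ is bounded, it follows that $\min\Phi<f_*$, so the compact set $\arg\min\Phi$ contains no feasible point. Theorem 4.2 gives both claims. $\square$

## 5. LOCALIZATION PRINCIPLE FOR PROPORTIONAL STEPS

For a fixed ratio of the steps, Theorem 4.2 only brings the iterates into a neighbourhood of the solutions. We now prove exact convergence. As in the localization principle of [1], the regularity assumption concerns only the global solutions.

Write $J=h'(x)$. Wherever $J$ has rank $m$, put

$$
Q(x)=(JJ^T)^{-1},\qquad\mu(x)=-Q(x)J\nabla f(x).
$$

At a solution, $\mu(x)$ is the Lagrange multiplier.

**Theorem 5.1** (Localization principle for the annealed method). *Consider the standard case. Let $f$ and $h$ be real analytic, let $h'(x)$ have rank $m$ at every $x\in\Omega_*$, and let $R>\max_{\Omega_*}|\mu|$. Then there is $c_0$ such that for every $c\ge c_0$ one can find $\bar\alpha,\bar\gamma>0$ with the following property. If*

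$$
a=b\in[0,1),\qquad\alpha\le\bar\alpha,\qquad\alpha/\eta\ge\bar\gamma,\qquad\kappa>D/(1-a),
$$

*then the distance from $(x_k,\lambda_k)$ to the set $Z_*=\{(x,\mu(x)):x\in\Omega_*\}$ tends to zero in probability.*

*Proof.* Using a cutoff function, extend $Q$ and $\mu$ from an open neighbourhood of $\Omega_*$ to smooth functions on $\mathbb T$. Let $U$ be a smaller compact neighbourhood of $\Omega_*$ on which $|\mu|\le R$. Put $\gamma=\alpha/\eta$. The constants denoted by $C$ do not depend on $c$ and $\gamma$, and remain valid when $U$ shrinks.

The KKT points in a compact semianalytic neighbourhood of $\Omega_*$ form a compact semianalytic set, and $f$ is constant along rectifiable arcs in this set. Hence $f$ takes finitely many values on it. Shrinking $U$, we may assume that all KKT points in $U$ belong to $\Omega_*$.

*Step 1: an exact augmented Lagrangian.* Put

$$
f_0=f+\langle\mu,h\rangle,\qquad g=\nabla f+J^T\mu,\qquad e=\lambda-\mu,\qquad w=e+ch .
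$$

Near $\Omega_*$ one has $Jg=0$. If $U$ is small, a feasible point $y$ nearest to $x\in U$ is close to $\Omega_*$. By the rank assumption, $|x-y|\le C|h(x)|$ and $x-y\in\operatorname{range}J(y)^T$. Thus $x-y$ is orthogonal to $\nabla f_0(y)=g(y)$, and

$$
f_0(x)\ge f_*-C|h(x)|^2\qquad\forall x\in U. \tag{5.1}
$$

In the spirit of Fletcher [23] and Di Pillo and Grippo [24], define

$$
V(x,\lambda)=f_0+\frac{|e|^2+|w|^2}{2c}+\frac\gamma c\langle h,Qh\rangle .
$$

Since $|e|^2+|w|^2\ge c^2|h|^2/2$, inequality (5.1) gives $V\ge f_*+(c/4-C)|h|^2$ on $U\times\Lambda$. If $h(x)=0$, then $V=f+|e|^2/c$. Hence for large $c$

$$
V\ge f_*\ \text{ on }U\times\Lambda,\quad\text{with equality exactly on }Z_*. \tag{5.2}
$$

*Step 2: dissipation, uniformly in $\gamma$.* On $U\times\Lambda$, let $d=\nabla_x\mathcal L=g+J^Tw$. Then $w=QJd$ and $|d|^2=|g|^2+\langle w,Jd\rangle$. Differentiation gives

$$
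\nabla_\lambda V=\frac{2w}c-h=\frac{2e}c+h,
$$

$$
\langle\nabla_xV,d\rangle=|d|^2+2\Big\langle h-\frac wc,\mu'd\Big\rangle+\frac{2\gamma}c\langle h,w\rangle+\frac\gamma c\langle h,Q'[d]h\rangle .
$$

The terms containing $\langle h,w\rangle$ cancel in the combination

$$
\dot V:=-\langle\nabla_xV,d\rangle+\gamma\langle\nabla_\lambda V,h\rangle
=-|d|^2-\gamma|h|^2+2\Big\langle\frac wc-h,\mu'd\Big\rangle-\frac\gamma c\langle h,Q'[d]h\rangle .
$$

Since $|w|\le C|d|$ and $|d|\le C(1+c|h|)$, it follows that

$$
\dot V\le-\Big(1-\frac Cc\Big)|d|^2-\gamma\Big(1-\frac Cc-C|h|\Big)|h|^2+C|h||d| .
$$

Shrink $U$ for the last time, so that $C|h|\le1/8$ on it. Then there are $c_0$ and $\gamma_1\ge1$ such that (5.2) holds and

$$
\dot V\le-\frac12\big(|d|^2+\gamma|h|^2\big)\quad\text{on }U\times\Lambda\qquad\forall c\ge c_0,\ \gamma\ge\gamma_1. \tag{5.3}
$$

Note that $U$ does not depend on $\gamma$.

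*Step 3: localization.* On $U$ one has $\Phi\ge f_0+\frac c2|h|^2$. Outside the interior of $U$, compactness gives $\Phi\ge f+\frac c2|h|^2>f_*$ for large $c$. In view of (5.1), we can enlarge $c_0$ so that $\arg\min\Phi=\Omega_*$ for all $c\ge c_0$. Fix such a $c$. Theorem 4.2 provides $\bar\alpha$ and $\bar\gamma\ge\gamma_1$ for which

$$
\mathbb P(x_k\notin U)\to0. \tag{5.4}
$$

*Step 4: convergence.* Let $x_k\in U$, and evaluate all functions at $(x_k,\lambda_k)$. Write $\lambda_{k+1}=\lambda_k+\alpha_kh-\nu$, where $\nu$ is an outward normal to $\Lambda$ at $\lambda_{k+1}$. Both $|\nu|$ and $|\lambda_{k+1}-\lambda_k|$ are at most $\alpha_k|h|$. Since $\lambda_k\in\Lambda$ and $\mu\in\Lambda$,

$$
\alpha_k\langle\nu,h\rangle=\langle\nu,\lambda_{k+1}-\lambda_k\rangle+|\nu|^2\ge0,\qquad
\langle\nu,e\rangle\ge\langle\nu,\lambda_k-\lambda_{k+1}\rangle\ge-\alpha_k^2|h|^2 .
$$

Thus $-\langle\nabla_\lambda V,\nu\rangle\le2\alpha_k^2|h|^2/c$.

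The only term of $V$ that contains $\gamma$ does not depend on $\lambda$. Hence the remainder in the first-order Taylor expansion of $V$ is $O(\gamma|x_{k+1}-x_k|^2+|\lambda_{k+1}-\lambda_k|^2)$, uniformly in $\gamma\ge1$. Put $V_k=V(x_k,\lambda_k)$. Using (5.3) and $\alpha_k=\gamma\eta_k$, we find $C_1$, depending on $c$ but not on $\gamma$, such that

$$
\mathbb E[V_{k+1}-V_k\mid x_k,\lambda_k]\le-\eta_k\Big(\frac12-C_1\alpha_k\Big)\big(|d|^2+\gamma|h|^2\big)+C_1\gamma\eta_kT_k .
$$

Decrease $\bar\alpha$ so that $C_1\bar\alpha\le1/4$. From now on all parameters are fixed. For $x_k\notin U$, the same conditional expectation is $O(\eta_k)$.

On $U\times\Lambda$, the function $|d|^2+\gamma|h|^2$ vanishes only on $Z_*$. By compactness, for every $\varepsilon>0$ there is $\theta\in(0,1/\eta]$ such that

$$
\frac14\big(|d|^2+\gamma|h|^2\big)\ge\theta(V-f_*-\varepsilon)\quad\text{on }U\times\Lambda .
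$$

Hence the numbers $s_k=\mathbb EV_k-f_*-\varepsilon$ satisfy

$$
s_{k+1}\le(1-\theta\eta_k)s_k+\eta_k\,O\big(T_k+\mathbb P(x_k\notin U)\big).
$$

By (5.4) and $\sum\eta_k=\infty$, we get $\limsup s_k\le0$. As $\varepsilon$ is arbitrary, $\limsup\mathbb EV_k\le f_*$. Since $V$ is bounded, (5.2) and (5.4) imply that $V_k\to f_*$ in probability. The equality case of (5.2) and the compactness of $U\times\Lambda$ now give the result. $\square$

*Remark 5.1.* The solutions may be nonisolated, may have different multipliers, and need not satisfy second order sufficient conditions. The feasible set may be disconnected, and singular away from $\Omega_*$. There is no conflict with the necessity results of [3], because the iterates need not approach global minimizers of $\mathcal L(\cdot,\lambda_k,c)$.

## 6. APPLICATIONS

In this section, problems on a box are transferred to the torus as in Section 2.

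### 6.1. Example I: a problem without saddle points

Consider

$$
\min\ s^4+st\quad\text{subject to}\quad t=0,\quad(s,t)\in[-1,1]^2 .
$$

The only solution is the origin, and its only multiplier is $0$. For every $c>0$ and all small $s\ne0$,

$$
\mathcal L\big((s,-s/c),0,c\big)=s^4-\frac{s^2}{2c}<0 .
$$

So there is not even a local saddle point at the solution. By Corollary 3.1, with slow multipliers and large $\kappa$ the iterates stay away from the feasible set, whatever $c$ and $R$ are. By Theorem 5.1, with a large fixed $c$ and suitable constant steps they converge in probability to the solution and its multiplier.

### 6.2. Example II: the nonlinear Lagrangian for minimax problems

Let $f=\max_jf_j$, where the finitely many functions $f_j$ and the mapping $h$ are real analytic. The Lagrangian introduced in [1, Section 5.3] is

$$
F(x,\lambda)=\frac1c\ln\sum_jy^{(j)}e^{cf_j(x)}+\langle z,h(x)\rangle+\frac c2|h(x)|^2,\qquad\lambda=(y,z).
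$$

Let $y$ range over the standard simplex and $z$ over the ball of radius $R$. Then $F$ is analytic and concave in $\lambda$, and $\Phi=f+R|h|+\frac c2|h|^2$.

Let $0<b<a<1$ and $\kappa>D/(1-a)$. By Theorem 4.2, the iterates converge in probability to the set of global solutions whenever this set equals $\arg\min\Phi$. Without equality constraints, this is true for every analytic problem and every $c>0$. Thus the restrictive condition on inactive functions that is necessary for a global saddle point [1, Lemma 5.6] is not needed for convergence with fast multipliers.

### 6.3. Example III: inequality and semidefinite constraints

Consider the problem

$$
\min f(x)\quad\text{subject to}\quad h(x)=0,\quad G_l(x)\preceq0\ \ (1\le l\le r),\quad x\in[-1,1]^n,
$$

with real analytic data and symmetric matrices $G_l(x)$ of arbitrary sizes. Let the columns of $E_l$ form a basis of $\ker G_l(x)$. A feasible point $x$ is *nondegenerate* if the linear mapping

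$$
v\mapsto\big(h'(x)v,\ E_1^TG_1'(x)[v]E_1,\ \dots,\ E_r^TG_r'(x)[v]E_r\big),
$$

restricted to $\{v: v^{(i)}=0\text{ whenever }|x^{(i)}|=1\}$, is onto the product of $\mathbb R^m$ and the corresponding spaces of symmetric matrices. For scalar $G_l$ this is the linear independence constraint qualification.

Choose $\beta$ with $\beta^2>\max_{l,x}\|G_l(x)\|$. Replace each matrix inequality by the equation $G_l(x)+S_lS_l^T=0$, where $S_l=\beta\sin Y_l$ entrywise and $Y_l$ is a new square matrix variable. This does not change the set of feasible $x$.

At feasible points all entries of $S_l$ are smaller than $\beta$ in absolute value, so $Y_l\mapsto S_l$ is a local diffeomorphism. The range of $Z\mapsto ZS_l^T+S_lZ^T$ consists of the symmetric matrices $M$ with $E_l^TME_l=0$. Hence the new equality constraints have a surjective derivative exactly when $x$ is nondegenerate. Theorem 5.1 therefore applies to the reformulated problem whenever all global solutions are nondegenerate. Strict complementarity is not required.

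## 7. CONCLUSIONS

Each of the three concepts of exactness distinguished in [1] corresponds to a choice of step sizes in the annealed Arrow–Hurwicz method. Minimax exactness characterizes convergence with slow multipliers. For analytic data, parametric exactness of the nonsmooth penalty function characterizes convergence with fast multipliers. For analytic problems with regular global solutions, an exact augmented Lagrangian yields convergence with suitable constant steps, whether or not saddle points exist.

These results are asymptotic. They require logarithmic cooling and a compact set of multipliers, and the thresholds in Theorem 5.1 are not explicit. We do not know whether the rank assumption in that theorem can be replaced by the exactness of the nonsmooth penalty function.
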